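# ShrinkAudit: Near-Optimal Online Learning of Retry and Escalation Policies under Hidden Prompt Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of generative models can save money by trying a cheap model, retrying it, and escalating after repeated failures. With unlimited retries, escalation helps only if failures reveal something that the prompt's features do not. Existing square-root regret bounds exclude this by assuming that calls are independent given the features. We remove that assumption and let every prompt have its own hidden, adversarially chosen vector of success probabilities. For $K$ models, $T$ prompts and any class of $N$ policies that retry, escalate and give up according to Poisson schedules with budget $B$, our algorithm has regret $O(B\sqrt{KT\ln N}\,\ln^3T)$. The bound does not depend on the prices, the success probabilities or the number of stages of a policy. For logarithmic budgets it is optimal up to logarithmic factors, so escalation can be learned at the rate of one-shot routing. The Poisson randomization of the benchmark cannot simply be dropped: against deterministic cascades, no bound polynomial in $K$ and $\ln N$ has a horizon exponent below $2/3$.

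## 1 Introduction

Generative models differ in price by orders of magnitude. When answers can be checked, a prompt can be sent to several models in turn. Hu, Pick, Leung and Farnia (2025) formalize this as a cost-aware contextual bandit, in which the learner pays for every call and is rewarded if some call succeeds. Their motivating question is how to learn when a cheap model should give way to an expensive one.

In their model, the visible context determines all success probabilities. A failure therefore says nothing about the prompt, and their optimal policy repeats one model until it succeeds. **That policy never escalates.** Measured failures behave differently. Cui et al. (2026) report that, in image editing, a retry succeeds only 17–53% as often as a first attempt.

For instance, suppose that a model with price $\delta^2$ always solves a fraction $1-\delta$ of the prompts and never solves the rest. A model with price $\delta$ solves all of them, the two kinds of prompt look alike, and an unsolved prompt costs $1$. Every single-model strategy loses at least $\delta$ per prompt. Calling the cheap model and then the expensive one loses $2\delta^2$.

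Hidden difficulty also makes learning harder. The value of a call depends on everything that has already failed, and there are exponentially many failure histories. Paying to evaluate all models on occasional prompts gives regret of order $T^{2/3}$. We ask whether the $\sqrt{KT\ln N}$ rate of ordinary contextual bandits is attainable with no model of difficulty at all. Our contributions are as follows.

- We show that Poisson randomization of the calls makes the whole objective convex, including early stopping and giving up (Proposition 1).
- We give an explicit algorithm, ShrinkAudit, with regret $\widetilde O(B\sqrt{KT\ln N})$ against any class of such policies on adversarial prompts (Theorem 1). It also competes with the Bayes-optimal schedule in a logistic model with an unknown difficulty distribution (Corollary 1).
- We prove a nearly matching lower bound (Theorem 2), and show that no comparable guarantee exists against deterministic cascades (Theorem 3).

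## 2 Related Work

**Online learning of cascades.** Hu et al. (2025) prove $\widetilde O(d\sqrt{KT})$ regret in a $d$-dimensional logistic model. Their constants depend on the least success probability, the curvature of the link and the context covariance. Agarwal et al. (2024) obtain square-root regret for sequential search with independent items. Belloni, Chen and Wei (2026) do so for contextual LLM cascades with parametric indices, assuming that models are independent given the context. Cui et al. (2026) model latent difficulty as we do, plan by dynamic programming over failure counts, and evaluate online learners empirically.

**Correlated sequential search.** When success probabilities lie in $\{0,1\}$, the problem is a form of min-sum set cover. Streeter and Golovin (2008) and Gergatsouli and Tzamos (2022) give efficient online algorithms that compete with a constant multiple, at least $4$, of the optimum. In the latter work, paid feedback adds a term of order $T^{2/3}$. Theorem 1 has multiplier $1$ against schedules and allows contexts, but its running time is polynomial in $N$. Theorem 3 uses a hidden-subset construction in the spirit of Han, Wang and Chen (2021) and Tajdini, Jain and Jamieson (2024).

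**Convexity and bandit techniques.** Convexity of the failure probability in the allocated effort is classical in search theory (Stone, 1975). Zhang et al. (2024) use it to allocate a fixed LLM sampling budget offline. Bounds for general bandit convex optimization, such as the $d^{3/2}\sqrt T$ rate of Bakhtiari et al. (2026), do not give our result, because schedules form an infinite-dimensional set. Our proof borrows the following ideas:

- exponential weights with least-squares estimates (Auer et al., 2002; Bubeck, Cesa-Bianchi and Kakade, 2012);
- shrinking exploration and trading it against curvature (Bubeck, Lee and Eldan, 2017; Lattimore, 2024);
- outlier removal (Dunagan and Vempala, 2004);
- polynomial methods for Poisson counts (Wu and Yang, 2016);
- occasional paid observations (Cesa-Bianchi, Lugosi and Stoltz, 2005), taken at a random precision as in multilevel simulation (Rhee and Glynn, 2015).

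## 3 Cost-Aware Contextual MAB with Hidden Difficulty

**Interaction protocol.** There are $K\ge2$ models with known prices $c_a>0$. Prices are scaled so that a solved prompt is worth $1$.

> **Protocol 1.** At each step $t=1,\dots,T$:
>
> 1. The environment chooses a context $x_t$ and a vector $q_t\in[0,1]^K$, possibly depending on earlier steps. Only $x_t$ is revealed.
> 2. The learner makes finitely many calls, adaptively, and sees whether each succeeds. It may continue after a success.
> 3. The learner suffers $\mathrm{loss}_t$, the total price of its calls, plus $1$ if no call succeeded.

The loss is one minus the utility of Hu et al. As in their oracle, the number of calls per prompt is not capped.

**Assumption 1 (Fresh samples).** Given $q_t$ and all previous events, each call to model $a$ at step $t$ succeeds with probability $q_{t,a}$.

*Remark 1.* This is our only statistical assumption. Given just $x_t$, the outcomes of different models can have any joint law.

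**Schedules and their loss.** Fix a budget $B\ge1$, and let an extra coordinate $0$ stand for giving up. A *schedule* is a path $y:[0,B]\to\mathbb R_+^{\{0,\dots,K\}}$ with nondecreasing coordinates and $\sum_a y_a(s)=s$. We call $s$ the *clock*. To *run* $y$, use independent Poisson processes as follows.

- Call model $a$ at the points of a process with mean function $y_a(s)/c_a$.
- Give up at the first point of a process with mean function $y_0(s)$.
- End the run at the first success, on giving up, or at clock $B$.

A schedule may mix models, switch arbitrarily often and return to earlier models. It stops calling at a prescribed clock by moving along coordinate $0$ from then on. Convex combinations of schedules are schedules.

Define the rate vector $h=h(q)$ by $h_0=1$ and $h_a=q_a/c_a$. Let $\zeta$ be the distribution on $(0,B]$ with density $1/(B+1)$ and an atom of mass $1/(B+1)$ at $B$. The proofs for this section are in Appendix A.

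**Proposition 1 (Convexity).** *The expected loss of running $y$ is the convex functional*
$$\ell(y;q)=\int_0^B e^{-\langle h,y(s)\rangle}ds+e^{-\langle h,y(B)\rangle}=(B+1)\,\mathbb E_{s\sim\zeta}\,e^{-\langle h,y(s)\rangle}.\tag{1}$$

For known $q$, the oracle of Hu et al. has loss $1/\max_{a\ge0}h_a$. By (1), the schedule along the maximizing coordinate is within $e^{-B}$ of this value.

Schedules also approximate every *cascade*, meaning a fixed finite list of calls that stops at the first success.

**Proposition 2 (Cascades).** *For every cascade of total price at most $B$ and every $q_{\max}\le1$, there is a schedule with budget $4B$ whose loss on every $q\in[0,q_{\max}]^K$ is at most $\min\{4,1/(1-q_{\max})\}$ times that of the cascade.*

**Policies and regret.** A *policy* maps contexts to schedules. For a class $\Pi$ of $N\ge2$ policies,
$$\mathrm{Regret}(T)=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[\mathrm{loss}_t-\ell(\pi(x_t);q_t)\big].$$

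*Remark 2 (Divisible effort).* Suppose instead that effort is divisible and solver $a$ produces successes at a hidden Poisson rate $h_a$ per unit spent. Then every deterministic strategy that spends at most $B$ and stops on success is a schedule. Our algorithm uses only the successes, so Theorem 1 holds unchanged in this setting, with no approximation of the benchmark.

## 4 The ShrinkAudit Algorithm

**Overview of ShrinkAudit.** The algorithm keeps exponential weights $p$ on $\Pi$. By (1), it suffices to score the policies at one random clock, where the loss is a convex function of $K+1$ variables. We split this function into a tangent plane and a nonnegative *gap* above it.

The tangent plane must be estimated almost without bias. We obtain it while serving the prompt, by running a sampled schedule shrunk toward the average schedule. Occasional paid calls repair the bias of this estimate.

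Leaving the average schedule costs a small fraction of the gap. To recover that cost, it is enough to know the gap within a constant factor. Resampling the same prompt detects gaps of size $\rho$, for all policies at once, at price $\widetilde O(BK/\rho)$. With learning rate $\eta$, such an *audit* is needed only with probability $\eta\rho$. Every scale $\rho$ therefore costs $\widetilde O(\eta BK)$ per step, as exploration does in an ordinary bandit.

**Parameters.** Given $\eta\in(0,1/3]$, set
$$L=\lceil\ln(1/\eta)\rceil,\qquad \omega=1/100,\qquad n=5L,\qquad V=1+2n^2/\omega,$$
$$\Lambda=12(K+1)L,\qquad\Gamma=2\Lambda/\omega,\qquad\gamma=5000\,\eta\Lambda V^2.$$
We require $\gamma\le1/2$, which implies $2\eta\Gamma\le1$.

**Probes.** To *probe* a vector $v\ge0$, call each model $a$ an independent $\mathrm{Poi}(v_a/c_a)$ number of times, regardless of the outcomes. Also simulate $\mathrm{Poi}(v_0)$ "successes" in coordinate $0$. The success counts are independent $\mathrm{Poi}(h_av_a)$ variables, and the expected price is at most $\|v\|_1$.

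**Extrapolation.** Markov's inequality for polynomials states that $|Q'(0)|\le(2n^2/\omega)\max_{[0,\omega]}|Q|$ when $\deg Q\le n$. By Hahn–Banach, there is a signed measure $\nu$ on $[0,\omega]$ with total variation $\|\nu\|\le V$ such that $\int Q\,d\nu=Q(0)+Q'(0)$ for all these polynomials. For integers $i,j\ge0$, define
$$r(i,j)=\mathbb 1[i\le1]-\min(j,n)\,\mathbb 1[i=0]-\int u^i(1-u)^j\,d\nu(u),\qquad \chi(j)=\frac{(j+1-n)_+}{j+1}.$$
Taking $Q(u)=u^i(1-u)^j$ shows that $r(i,j)=0$ whenever $i+j\le n$.

**Blocks.** Given schedules $y_\pi$, positive weights $p$ and a clock $s$, put $m=\sum_\pi p(\pi)y_\pi$. Define features $\xi_\pi=(y_{\pi,a}(s)/m_a(s))_a$, omitting coordinates with $m_a(s)=0$. For nonempty $S\subseteq\Pi$, let $p_S$ be $p$ conditioned on $S$, and set
$$m_S=\mathbb E_{p_S}y_\pi,\qquad b_S=(1-\omega)m+\omega m_S,\qquad A_S=\mathbb E_{p_S}\xi_\pi\xi_\pi^\top+\eta^2\,\mathrm{Id}.$$
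Lemma 1 constructs a partition of $\Pi$ into *blocks* $S_1,\dots,S_R$ and a remainder $S_0$. It satisfies $R\le2L$ and $p(S_0)\le3\gamma$, and every block $S$ has
$$p(S)\ge\gamma,\qquad \xi_\pi^\top A_S^{-1}\xi_\pi\le\Lambda\quad\text{for all }\pi\in S.\tag{2}$$
For $\pi,\pi'$ in the same block $S$, write $k(\pi,\pi')=\xi_\pi^\top A_S^{-1}\xi_{\pi'}$.

> **Algorithm 1 (ShrinkAudit).** Start with $p$ uniform on $\Pi$. At each step, do the following. Estimates that are not assigned a value are zero.
>
> 1. **Prepare.** Set $y_\pi=\pi(x_t)$, draw $s\sim\zeta$, and form the partition.
>
> 2. **Serve.** Draw $\pi'\sim p$ and $u\sim|\nu|/\|\nu\|$ independently. Let $S$ be the part containing $\pi'$, and run $z=(1-u)b_S+uy_{\pi'}$. Let $X$ indicate that no success and no give-up point occurred up to clock $s$. If $S\ne S_0$, set
> $$\widehat G_\pi=\frac{k(\pi,\pi')}{p(S)}\,\|\nu\|\,\frac{d\nu}{d|\nu|}(u)\,X\qquad(\pi\in S).$$
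>
> 3. **Repair.** With probability $\gamma$, do the following for every block $S$.
>    - Draw $\pi_1\sim p_S$. Probe $b_S(s)$ and $y_{\pi_1}(s)$, obtaining $I$ and $J$ successes respectively.
>    - If $I=1$, let $a$ be the successful coordinate. Choose $\pi_2\in S$ with probability $\omega\,p_S(\pi_2)\,y_{\pi_2,a}(s)/b_{S,a}(s)$, and nothing with the remaining probability. If $\pi_2$ was chosen, probe $y_{\pi_2}(s)$, obtaining $J'$ successes.
>    - Omitting the second term if there is no $\pi_2$, set
> $$\widehat H_\pi=\gamma^{-1}\big[k(\pi,\pi_1)\,r(I,J)-k(\pi,\pi_2)\,\chi(J')/\omega\big]\qquad(\pi\in S).$$
>
> 4. **Audit.** Choose at most one level $\rho\in\{\eta,2\eta,4\eta,\dots\}\cap(0,\Gamma]$, each with probability $\eta\rho$. If a level is chosen, put $\kappa=256L/\rho$ and do the following.
>    - Probe $\kappa s(1,\dots,1)$, obtaining counts $Y_a$. Set $\widehat\beta_\pi=\sum_aY_a\,y_{\pi,a}(s)/(\kappa s)$.
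>    - For every block $S$, probe $\kappa\Gamma\,b_S(s)$. Let $\widehat\alpha_S$ be the number of successes divided by $\kappa\Gamma$.
>    - For $\pi$ in a block $S$, set $\widehat C_\pi=\frac1{8\eta}\mathbb 1[D(\widehat\alpha_S,\widehat\beta_\pi)\ge\rho]$, where
> $$D(\alpha,\beta)=e^{-\beta}-e^{-\alpha}(1+\alpha-\beta)\ge0.$$
>
> 5. **Update.** Put $\widehat\ell_\pi=\widehat G_\pi+\widehat H_\pi+\widehat C_\pi$. Multiply $p(\pi)$ by $e^{-\eta\widehat\ell_\pi}$ and normalize.

Our main result is the following. Its proof is in Appendix B.

**Theorem 1 (Regret of ShrinkAudit).** *There is a universal constant $C$ such that, for all prices, policy classes and environments, and every admissible $\eta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le(B+1)\Big(\frac{\ln N}{\eta}+C\eta KL^6T\Big).$$
*Consequently, for every $T\ge3$ there is a learner with*
$$\mathrm{Regret}(T)=O\big(B\sqrt{KT\ln N}\,\ln^3T\big),$$
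*where the implied constant is universal.*

**Extension to an unknown difficulty distribution.** Add a hidden difficulty $z_t$ to the logistic model of Hu et al.:
$$q_{t,a}=\mu(\langle\theta_a,x_t\rangle-z_t),\qquad\mu(v)=1/(1+e^{-v}).$$
Contexts are arbitrary points of the unit ball in $\mathbb R^d$, and $\|\theta_a\|_2\le W$ for a known $W\ge1$. Each $z_t$ is drawn from an unknown distribution $P$ on $[-W,W]$, independently of $x_t$ and the past.

**Corollary 1.** *In this model, a learner has regret $O\big(\sqrt{KT(Kd+W)}\,\ln^5(WT)\big)$ against an oracle that knows $(\theta,P)$ and may choose any schedule, with any budget, for each context.*

## 5 Lower Bounds

**Optimality of the rate.** The first bound shows that, for logarithmic budgets, Theorem 1 can be improved only by logarithmic factors. Both proofs are in Appendix C.

**Theorem 2.** *Let $K\ge16$, $B\ge1$, $N=K^M$ for an integer $M\ge1$, and $T\ge KM$. There are prices and a class of $N$ policies such that every learner, in some environment, has*
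$$\mathrm{Regret}(T)\ge\tfrac1{200}\sqrt{KT\ln N/\ln K}.$$

**Deterministic cascades.** The second bound explains why our benchmark consists of schedules.

**Theorem 3.** *Let $k\ge2$ and $K\le T\le\binom Kk$, and let all prices be $2^{-k-1}$. Consider the $N=\binom Kk$ cascades that call $k$ distinct models in increasing order. For every learner, there is an i.i.d. environment without contexts in which its regret against these cascades is at least*
$$2^{-3k-6}K^{1/3}T^{2/3}.$$

Fix a large $k$, take $T=\binom Kk$, and let $K\to\infty$. Then $K=O(T^{1/k})$. Hence no guarantee of the form $\mathrm{poly}(K,\ln N)\,T^{\upsilon}$ with $\upsilon<2/3$ holds against cascades, even those of total price at most $1$.

## 6 Conclusion

Hidden difficulty is what makes escalation useful. For Poisson schedules, it changes the worst-case regret by at most logarithmic factors and the budget factor. For deterministic cascades, it rules out square-root regret with polynomial dependence on $K$ and $\ln N$.

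The result is statistical. ShrinkAudit enumerates the policy class, its constants are large, and its rare audits spend up to $\widetilde O(BK/\eta)$ in expectation on one prompt. When single calls succeed with high probability, Proposition 2 guarantees only a constant-factor approximation of cascades. We leave open whether the same regret is possible with an oracle-efficient algorithm, or with a small hard cap on the learner's spending per prompt.

## References

- A. Agarwal, R. Ghuge, V. Nagarajan, Z. Zhuo (2024). Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- N. Bansal, J. Batra, M. Farhadi, P. Tetali (2021). Improved approximations for min sum vertex cover and generalized min sum set cover. *SODA*.
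- A. Belloni, Y. Chen, Y. Wei (2026). Online Pandora's box for contextual LLM cascading. arXiv:2606.07392.
- S. Bubeck, N. Cesa-Bianchi, S. Kakade (2012). Towards minimax policies for online linear optimization with bandit feedback. *COLT*.
- S. Bubeck, Y. T. Lee, R. Eldan (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz (2005). Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*.
- H. Cui, Z. Tang, Z. Yao, J. Luo, W. Jia (2026). RetryRoute: Retry-aware model routing for agentic image editing services. arXiv:2610.41460.
- J. Dunagan, S. Vempala (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*
- E. Gergatsouli, C. Tzamos (2022). Online learning for min sum set cover and Pandora's box. *ICML*.
- Y. Han, Y. Wang, X. Chen (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.
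- X. Hu, L. Pick, H. Leung, F. Farnia (2025). PromptWise: Online learning for cost-aware prompt assignment in generative models. arXiv:2505.18901.
- T. Lattimore (2024). Bandit convex optimisation. arXiv:2402.06535.
- C.-H. Rhee, P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- L. Stone (1975). *Theory of Optimal Search*. Academic Press.
- M. Streeter, D. Golovin (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.
- A. Tajdini, L. Jain, K. Jamieson (2024). Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*.
- Y. Wu, P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- K. Zhang, S. Zhou, D. Wang, W. Y. Wang, L. Li (2024). Scaling LLM inference with optimized sample compute allocation. arXiv:2410.22480.

## A Proofs in Section 3

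### A.1 Loss of a Schedule

*Proof of Proposition 1.* Mark each potential call with its outcome. The successes of each model and the give-up points form independent Poisson processes with mean functions $h_ay_a(s)$. So the run reaches clock $s$ with probability $F(s)=e^{-\langle h,y(s)\rangle}$.

By independent increments, the expected payment to model $a$ is $\int F\,dy_a$, and the probability of giving up is $\int F\,dy_0$. Since $\sum_a dy_a=ds$, these sum to $\int_0^BF\,ds$. Reaching clock $B$ contributes the remaining term $F(B)$. ∎

### A.2 Approximation of Cascades

*Proof of Proposition 2.* Let the cascade be $a_1,\dots,a_j$.

**The factor $1/(1-q_{\max})$.** Write $\lambda$ for this factor. We may assume $\lambda\le4$. Spend $\lambda c_{a_i}$ units of clock on each $a_i$ in turn, and then move along coordinate $0$.

For $q\le q_{\max}$ we have $-\ln(1-q)\le q/(1-q)\le\lambda q$. So the run passes the first $i$ segments with probability at most $\prod_{i'\le i}(1-q_{a_{i'}})$. In (1), each segment contributes at most $\lambda$ times the expected payment for the corresponding call. The rest of (1) equals the probability of passing all segments, which is at most the failure probability of the cascade.

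**The factor $4$.** We use the kernel of Bansal et al. (2021). Append a call $a_{j+1}=0$ with price $1$ that always succeeds. Let $\tau\le B+1$ be the total price up to and including the first success. The cascade has expected loss $\mathbb E\tau$.

Let $\bar y$ spend $c_{a_i}$ on each $a_i$ in turn and then continue along coordinate $0$. The union bound gives $\langle h,\bar y(s)\rangle\ge\Pr(\tau\le s)$. Define a schedule by $y'(s)=2\bar y(s/2)/s$, which is a probability vector. Then
$$\langle h,y(s)\rangle\ge\int_0^s\frac{2\Pr(2\tau\le v)}v\,dv=2\,\mathbb E\Big(\ln\frac s{2\tau}\Big)_+.$$
Jensen's inequality gives $e^{-\langle h,y(s)\rangle}\le\mathbb E\min\{1,(2\tau/s)^2\}$. With budget $B'=4B\ge\max\{1,2\tau\}$, the loss is at most $\mathbb E[4\tau-4\tau^2/B'+4\tau^2/B'^2]\le4\,\mathbb E\tau$. ∎

## B Proofs in Section 4

### B.1 Regret Bound for ShrinkAudit

*Proof of Theorem 1.* Fix a step, and condition on the past, on $(x_t,q_t)$ and on the clock $s$. Until the regret decomposition, all paths are evaluated at $s$. Write $f(v)=e^{-\langle h,v\rangle}$. For $\pi$ in a part $S$, including $S=S_0$, put
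$$\alpha_S=\langle h,b_S\rangle,\quad\beta_\pi=\langle h,y_\pi\rangle,\quad g_\pi=e^{-\alpha_S}(1+\alpha_S-\beta_\pi),\quad D_\pi=D(\alpha_S,\beta_\pi).$$
Thus $g_\pi$ is the tangent plane of $f$ at $b_S$, evaluated at $y_\pi$, and $f(y_\pi)=g_\pi+D_\pi$. Let $\bar D=\sum_{\pi\notin S_0}p(\pi)D_\pi$.

**Geometry of a block.** Fix a block $S$, and write $\alpha=\alpha_S$. By (2), Cauchy–Schwarz and the definition of $A_S$,
$$|k(\pi,\pi')|\le\Lambda,\qquad\mathbb E_{\pi\sim p_S}k(\pi,\pi')^2\le\Lambda.\tag{3}$$
Since $A_S\succeq\eta^2\mathrm{Id}$, every vector $\theta$ satisfies
$$\big|\mathbb E_{\pi'\sim p_S}k(\pi,\pi')\langle\theta,\xi_{\pi'}\rangle-\langle\theta,\xi_\pi\rangle\big|=\eta^2\,|\xi_\pi^\top A_S^{-1}\theta|\le\eta\sqrt\Lambda\,\|\theta\|_2.\tag{4}$$

The definition of $b_S$ gives $\langle h,m\rangle\le2\alpha$ and $\mathbb E_{p_S}\beta_{\pi'}\le\alpha/\omega$. Applying (4) with $\theta_a=h_am_a$ yields
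$$\beta_\pi\le\Lambda\alpha/\omega+2\eta\sqrt\Lambda\,\alpha\le\Gamma\alpha,\qquad D_\pi\le1+\Gamma\alpha e^{-\alpha}\le\Gamma.\tag{5}$$

Because $\sum_am_a\xi_{\pi,a}=s$, we also have $g_\pi=\langle\theta,\xi_\pi\rangle$ for $\theta_a=e^{-\alpha}\big((1+\alpha)m_a/s-h_am_a\big)$. This vector has $\|\theta\|_1\le e^{-\alpha}(1+3\alpha)\le2$. Hence
$$\big|\mathbb E_{\pi'\sim p_S}k(\pi,\pi')g_{\pi'}-g_\pi\big|\le2\eta\sqrt\Lambda.\tag{6}$$

**Mean of the tangent estimate.** For $\pi'\in S$, let $I\sim\mathrm{Poi}(\alpha)$ and $J\sim\mathrm{Poi}(\beta_{\pi'})$ be independent, and define
$$\Psi_{\pi'}=\int e^{-(1-u)\alpha-u\beta_{\pi'}}d\nu(u),\qquad U_{\pi'}=e^{-\alpha}\,\mathbb E(J-n)_+.$$
In the serving step, $X$ has conditional mean $f(z)$. So $\mathbb E\widehat G_\pi=\mathbb E_{\pi'\sim p_S}k(\pi,\pi')\Psi_{\pi'}$.

Next, $\mathbb E\,u^I(1-u)^J=e^{-(1-u)\alpha-u\beta_{\pi'}}$ and $\mathbb E\big[\mathbb 1[I\le1]-J\,\mathbb 1[I=0]\big]=g_{\pi'}$. Therefore
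$$\mathbb E\,r(I,J)=g_{\pi'}+U_{\pi'}-\Psi_{\pi'}.$$

Given that a repair takes place,
$$\Pr(\pi_2=\pi')=\sum_{a:\,b_{S,a}>0}e^{-\alpha}h_ab_{S,a}\cdot\frac{\omega\,p_S(\pi')\,y_{\pi',a}}{b_{S,a}}=\omega\,p_S(\pi')\,\beta_{\pi'}e^{-\alpha}.\tag{7}$$
The Poisson identity $\beta\,\mathbb E\phi(J+1)=\mathbb E[J\phi(J)]$ gives $\beta_{\pi'}e^{-\alpha}\,\mathbb E\chi(J)=U_{\pi'}$. The second term of $\widehat H_\pi$ thus cancels $U$ in expectation, and
$$\mathbb E\widehat H_\pi=\mathbb E_{\pi'\sim p_S}k(\pi,\pi')(g_{\pi'}-\Psi_{\pi'}).$$
With (6), we obtain
$$\big|\mathbb E[\widehat G_\pi+\widehat H_\pi]-g_\pi\big|\le2\eta\sqrt\Lambda\qquad(\pi\notin S_0).\tag{8}$$

**Size of the tangent estimate.** Block $S$ is served with probability $p(S)$, so (3) gives $\sum_{\pi\in S}p(\pi)\,\mathbb E\widehat G_\pi^2\le\Lambda V^2$. By (3) and (7),
$$\mathbb E_{\pi\sim p_S}\mathbb E\widehat H_\pi^2\le\frac{2\Lambda}\gamma\,\mathbb E_{\pi'\sim p_S}\Big[\mathbb E\,r(I,J)^2+\frac{\beta_{\pi'}e^{-\alpha}}\omega\,\mathbb E\chi(J)^2\Big].$$
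Apply Lemma 2 and sum over the blocks:
$$\sum_\pi p(\pi)\,\mathbb E\widehat G_\pi^2\le R\Lambda V^2,\qquad\sum_\pi p(\pi)\,\mathbb E\widehat H_\pi^2\le\frac{22\Lambda V^2}\gamma(\bar D+\eta).\tag{9}$$
Also, $p(S)\ge\gamma$, $|r|\le2V$ and $1/\omega\le V$ imply $\eta|\widehat G_\pi+\widehat H_\pi|\le4\eta\Lambda V/\gamma\le1$. Since $\widehat C_\pi\ge0$, we always have $\eta\widehat\ell_\pi\ge-1$.

**The audit.** Fix $\pi$ in a block $S$, and suppose that level $\rho$ is chosen. The variables $\kappa\widehat\beta_\pi$ and $\kappa\Gamma\widehat\alpha_S$ are sums of independent Poisson variables with weights in $[0,1]$. Their means are $\kappa\beta_\pi$ and $\kappa\Gamma\alpha_S$. By Lemma 3 with $x=2L$, except with probability $4\eta^2$,
$$\big|\widehat\beta_\pi^{1/2}-\beta_\pi^{1/2}\big|\le\tfrac18\sqrt\rho,\qquad\big|\widehat\alpha_S^{1/2}-\alpha_S^{1/2}\big|\le\tfrac18\sqrt{\rho/\Gamma}.$$
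On this event, (5) and Lemma 4 give
$$\Big|\sqrt{D(\widehat\alpha_S,\widehat\beta_\pi)}-\sqrt{D_\pi}\Big|\le\tfrac12\sqrt\rho.$$
So $\widehat C_\pi>0$ if $\rho\le4D_\pi/9$, and $\widehat C_\pi=0$ if $\rho>4D_\pi$.

The levels not exceeding a number $v\ge0$ sum to at most $2v$. If $v\le\Gamma$, they sum to at least $v-\eta$. Since $D_\pi\le\Gamma$,
$$\eta\big(\tfrac49D_\pi-\eta\big)-4\eta^2\le\Pr(\widehat C_\pi>0)\le8\eta D_\pi+4\eta^2.$$
Consequently,
$$D_\pi/18-\eta\le\mathbb E\widehat C_\pi\le D_\pi+\eta,\qquad\eta\widehat C_\pi^2=\widehat C_\pi/8.\tag{10}$$

**Optimism.** By (8) and (10), every policy satisfies
$$\mathbb E\widehat\ell_\pi\le f(y_\pi)+3\eta\sqrt\Lambda.\tag{11}$$
For $\pi\in S_0$, this holds because $\widehat\ell_\pi=0$.

**The average score.** Let $\Phi=\sum_\pi p(\pi)(\widehat\ell_\pi-\eta\widehat\ell_\pi^{\,2})$. Use $\widehat\ell^{\,2}\le3(\widehat G^2+\widehat H^2+\widehat C^2)$, together with (8)–(10) and $R\Lambda V^2=O(KL^6)$. This gives
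$$\mathbb E\Phi\ge\sum_{\pi\notin S_0}p(\pi)g_\pi+\Big(\frac58\cdot\frac1{18}-\frac{66}{5000}\Big)\bar D-O(\eta KL^6).$$
The coefficient of $\bar D$ exceeds $2\omega=1/50$. We have $g_\pi+2\omega D_\pi\le f(y_\pi)\le1$ and $p(S_0)\le3\gamma$, so the remainder can be included within the same error:
$$\mathbb E\Phi\ge\sum_{\pi\in\Pi}p(\pi)\big[(1-2\omega)g_\pi+2\omega f(y_\pi)\big]-O(\eta KL^6).$$

For each part $S$, the function $F(v)=f(m+v(m_S-m))$ is convex. Hence
$$\mathbb E_{p_S}g_\pi=F(\omega)+(1-\omega)F'(\omega)\ge F(0)+F'(0)=f(m)+\langle\nabla f(m),m_S-m\rangle.$$
The last term averages to zero over the parts. Therefore
$$\mathbb E\Phi\ge(1-2\omega)f(m)+2\omega\sum_\pi p(\pi)f(y_\pi)-O(\eta KL^6).\tag{12}$$
The right side no longer involves the partition, which allows us to combine different clocks.

**Regret decomposition.** We now treat the paths as whole schedules and write $\ell(\cdot)=\ell(\cdot\,;q_t)$. Put
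$$M=(1-2\omega)\ell(m)+2\omega\sum_\pi p(\pi)\ell(y_\pi).$$
The served schedule is
$$z=(1-u)(1-\omega)m+(1-u)\omega m_S+uy_{\pi'}.$$
Its weight on $m$ is at least $1-2\omega$. By convexity, both $\ell(m)$ and $\sum_Sp(S)\ell(m_S)$ are at most $\sum_\pi p(\pi)\ell(y_\pi)$. Since $u$ is independent of $\pi'$, it follows that $\mathbb E\,\ell(z)\le M$ for every value of $s$.

Probes add their price to the loss and cannot increase the failure penalty. Repairs cost at most $3\gamma RB=O(\eta BKL^6)$ in expectation. Each of the $O(L)$ audit levels costs at most $\eta\rho\cdot\kappa B(K+R\Gamma)=O(\eta BKL^3)$. Hence $\mathbb E\,\mathrm{loss}_t\le M+O(\eta BKL^6)$.

Average (11) and (12) over $s\sim\zeta$ and use (1). For every $\pi^\star\in\Pi$,
$$\mathbb E\big[\mathrm{loss}_t-\ell(\pi^\star(x_t);q_t)\big]\le(B+1)\Big(\mathbb E[\Phi_t-\widehat\ell_{t,\pi^\star}]+O(\eta KL^6)\Big).\tag{13}$$

**Putting everything together.** We have $e^{-v}\le1-v+v^2$ for $v\ge-1$. So the logarithm of the normalizing factor at step $t$ is at most $-\eta\Phi_t$. The product of these factors is at least $N^{-1}\exp(-\eta\sum_t\widehat\ell_{t,\pi^\star})$. Thus
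$$\sum_t(\Phi_t-\widehat\ell_{t,\pi^\star})\le(\ln N)/\eta$$
on every sample path. Summing (13) proves the first claim.

For the second claim, let $C'$ be a large universal constant. If $C'\sqrt{KT\ln N}\,\ln^3T\ge T$, making no calls gives the bound. Otherwise take $\eta=\sqrt{\ln N/(KT)}/\ln^3T$. Then $K\le T$, $\eta\le1/3$ and $L=O(\ln T)$. Moreover, $\gamma=O(\eta K\ln^5T)=O(1/C')$, which is at most $1/2$. The first claim now gives the second. ∎

### B.2 Unknown Difficulty Distribution

*Proof of Corollary 1.* **Truncation.** Put $B=1+\ln T$. Fix a context and a schedule with any budget. Let $\bar F(s)$ be its probability of reaching clock $s$, averaged over the difficulty. Choose a stopping clock $b$ within its budget that minimizes $\int_0^b\bar F+\bar F(b)$. If $b\le B$, budget $B$ suffices.

Otherwise put $E(s)=\int_s^b\bar F+\bar F(b)$. Optimality of $b$ gives $E\le\bar F=-E'$, so $E(s)\le e^{-s}$. Thus $\bar F(B)\le E(B-1)\le1/T$. Stopping at $B$ therefore loses at most $1/T$ more.

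**A finite cover.** For fixed $x$ and $v\ge0$, consider
$$F(z)=\exp\Big(-v_0-\sum_{a\ge1}\frac{v_a}{c_a}\,\mu(\langle\theta_a,x\rangle-z)\Big).$$
The function $\ln\mu$ is $1$-Lipschitz. Moving each $\theta_a$ by at most $1/T$ thus multiplies the exponent by a factor in $[e^{-1/T},e^{1/T}]$. Since $we^{-w}\le1$, this changes $F$ by at most $1/T$. A net of $(3WT)^{Kd}$ parameter values achieves this accuracy.

On the strip $|\operatorname{Im}z|\le1$, the function $\mu$ is analytic with positive real part, so $|F|\le1$. Cover $[-W,W]$ by $O(W)$ disjoint unit intervals. By Cauchy's estimate, the Taylor coefficients of $F$ at each midpoint have modulus at most $1$. The expansion of degree $\lceil\log_2T\rceil$ therefore has error at most $1/T$ on its interval.

It follows that $\int F\,dP$ is determined within $3/T$ by $j=O(W\ln T)$ moments of $P$, each known within $1/(jT)$. These are the moments on each interval about its midpoint, and they lie in $[-1,1]$. Round them, and keep one representative distribution for each attainable rounded vector.

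**Conclusion.** We obtain $N$ pairs $(\theta,P)$ with $\ln N=O((Kd+W\ln T)\ln(WT))$. One pair predicts the loss of every schedule with budget $B$, at every context, within $4(B+1)/T$. Associate with each pair a policy that is $(1/T)$-optimal for it. One of these policies is within $O(B/T)$ of the oracle at each step. Apply Theorem 1 to this class. ∎

### B.3 Auxiliary Lemmas

The first lemma is a regularized form of the outlier removal of Dunagan and Vempala (2004).

**Lemma 1 (Blocks).** *There is a partition satisfying (2), with $R\le2L$ and $p(S_0)\le3\gamma$.*

*Proof.* Every coordinate of $\xi_\pi$ is nonnegative and has mean $1$ under $p$. Put the policies with $\|\xi_\pi\|_\infty>1/\eta$ into $S_0$. Their mass is at most $(K+1)\eta\le\gamma$.

Suppose the set $\mathcal U$ of unassigned policies has mass at least $2\gamma$. Start with $S=\mathcal U$, and define
$$A(S)=\sum_{\pi\in S}p_{\mathcal U}(\pi)\xi_\pi\xi_\pi^\top+\eta^2\mathrm{Id}.$$
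While some $\pi\in S$ has $\xi_\pi^\top A(S)^{-1}\xi_\pi>\Lambda$, remove it from $S$. By the matrix determinant lemma, each removal multiplies $\det A(S)$ by at most $e^{-\Lambda p_{\mathcal U}(\pi)}$.

All eigenvalues stay in $[\eta^2,\eta^2+(K+1)\eta^{-2}]\subseteq[\eta^2,\eta^{-4}]$. The total removed $p_{\mathcal U}$-mass is therefore at most $6(K+1)L/\Lambda=1/2$. The final set has $p(S)\ge\gamma$ and $A_S\succeq A(S)$, so it satisfies (2).

Make it a block and repeat. The unassigned mass at least halves each time, so $R\le\log_2(1/\gamma)\le2L$. Once that mass is below $2\gamma$, put the remaining policies into $S_0$. ∎

**Lemma 2 (Repair variance).** *We have $|r|\le2V$. For independent $I\sim\mathrm{Poi}(\alpha)$ and $J\sim\mathrm{Poi}(\beta)$,*
$$\mathbb E\,r(I,J)^2+\frac{\beta e^{-\alpha}}\omega\,\mathbb E\chi(J)^2\le11V^2\big(D(\alpha,\beta)+\eta\big).$$

*Proof.* From the definition of $r$,
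$$|r(i,j)|\le n\,\mathbb 1[i\le1]+\int u^i(1-u)^j\,d|\nu|\le2V\omega^i.$$

Suppose first that $\beta\ge2\alpha+2$. Then $D\ge e^{-\alpha}(\beta-\alpha-1)\ge e^{-\alpha}\max\{1+\alpha,\beta/2\}$. Since $\beta\ge\alpha$,
$$\mathbb E|r|\le n(1+\alpha)e^{-\alpha}+Ve^{-\alpha}\le2VD.$$
So the first term is at most $4V^2D$. The second is at most $2D/\omega\le2VD$.

Now suppose that $\beta<2\alpha+2$. Recall that $r(i,j)=0$ for $i+j\le n$, and note that $(4/5)^n\le\eta$. Hence
$$\mathbb E\,r^2\le4V^2\,\mathbb E\big[\omega^I(5/4)^{I+J-n}\big]\le4V^2\eta\,e^{\alpha(5\omega/4-1)+\beta/4}\le7V^2\eta.$$
Also $\chi(j)^2\le(5/4)^{j-n}$. So the second term is at most $V\eta\beta e^{-\alpha+\beta/4}\le V\eta\beta e^{1-\beta/4}\le4V\eta$. ∎

**Lemma 3 (Poisson concentration).** *Let $Y$ be a weighted sum of independent Poisson variables, with weights in $[0,1]$ and mean $\lambda$. Then $\Pr(|\sqrt Y-\sqrt\lambda|>\sqrt{2x})\le2e^{-x}$.*

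*Proof.* By convexity, $\ln\mathbb Ee^{\theta Y}\le\lambda(e^\theta-1)$ for every real $\theta$. The standard Poisson Chernoff bounds therefore apply. With probability at least $1-2e^{-x}$,
$$\lambda-\sqrt{2\lambda x}\le Y\le\lambda+\sqrt{2\lambda x}+x/3.$$
The upper bound is at most $(\sqrt\lambda+\sqrt{x/2})^2$. If $Y<\lambda$, the lower bound gives $\sqrt\lambda-\sqrt Y\le(\lambda-Y)/\sqrt\lambda\le\sqrt{2x}$. ∎

**Lemma 4 (Stability of the gap).** *Let $\alpha,\beta,\widehat\alpha,\widehat\beta\ge0$, with $\beta\le\Gamma\alpha$ and $|\widehat\alpha^{1/2}-\alpha^{1/2}|\le1$. Then*
$$\Big|\sqrt{D(\widehat\alpha,\widehat\beta)}-\sqrt{D(\alpha,\beta)}\Big|\le2\sqrt\Gamma\,\big|\widehat\alpha^{1/2}-\alpha^{1/2}\big|+2\,\big|\widehat\beta^{1/2}-\beta^{1/2}\big|.$$

*Proof.* The function $\sqrt D$ is continuous, and differentiable off the diagonal. We bound its derivatives at a general point. Put $\delta=\beta-\alpha$, so that $D=e^{-\alpha}\varphi(\delta)$ with $\varphi(\delta)=e^{-\delta}-1+\delta$.

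For $\delta\ge0$, the inequality $\tanh(\delta/2)\le\delta/2$ gives $1-e^{-\delta}\le2\delta/(2+\delta)$, and hence $\varphi(\delta)\ge\delta^2/(2+\delta)$. For $\delta\le0$, we have $\varphi(\delta)\ge\delta^2/2$.

The squared derivative of $\sqrt D$ with respect to $\sqrt\beta$ is $\beta(e^{-\alpha}-e^{-\beta})^2/D$.

- If $\delta>0$, it is at most $4\beta e^{-\alpha}/(2+\delta)\le4(1+\alpha)e^{-\alpha}\le4$.
- If $\delta=-v<0$, then $D=e^{-\beta}(1-e^{-v}(1+v))\ge e^{-\beta}(1-e^{-v})^2/2$, as one sees by differentiating in $v$. The squared derivative is then at most $2\beta e^{-\beta}\le1$.

The squared derivative with respect to $\sqrt\alpha$ is $\alpha e^{-\alpha}\delta^2/\varphi(\delta)\le\alpha e^{-\alpha}(2+\beta)$.

Now move $\alpha$ to $\widehat\alpha$ with $\beta$ fixed. Each intermediate value $\alpha'$ satisfies $\beta\le\Gamma(\sqrt{\alpha'}+1)^2\le2\Gamma(1+\alpha')$. The last bound is therefore at most $2/e+2\Gamma(1/e+4/e^2)\le4\Gamma$ along the way. Then move $\beta$ to $\widehat\beta$. ∎

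## C Proofs in Section 5

Notation in this appendix is local to each proof. A call is *early* if the current prompt has had no success before it, and *late* otherwise.

### C.1 Lower Bound for Schedules

*Proof of Theorem 2.* Let all prices be $1/2$. Use $M$ contexts, and let $\Pi$ contain all $K^M$ assignments of single-model schedules to them. Present each context for a phase of $n=\lfloor T/M\rfloor\ge K$ steps.

In each phase, an independent uniformly random model $a$ has success probability $1/2+\varepsilon$, where $\varepsilon=\sqrt{K/n}/64$. All other models have probability $1/2$. In any leftover steps all probabilities are $1/2$, and the regret is nonnegative.

Call $1-\mathrm{loss}$ the gain. By (1) with $h_a=1+2\varepsilon$, the correct policy gains $(1-e^{-h_aB})(1-1/h_a)\ge\varepsilon$ per step of a phase. The learner's expected gain in a phase is
$$\varepsilon\,\mathbb E_a[\text{early calls to }a]-\tfrac12\,\mathbb E_a[\text{late calls}].$$

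Let $N_a$ count the calls to $a$ among the first $4n$ calls of the phase. Then
$$\text{early calls to }a\le N_a+\text{late calls}+(\text{early calls}-4n)_+.$$
The number of early calls is stochastically dominated by a sum of $n$ independent geometric variables, which has mean $2n$ and variance $2n$. Since $(v-2n)_+\le v^2/(8n)$, the last term has mean at most $1/4$. So the gain is at most $\varepsilon(\mathbb E_aN_a+1/4)$.

Let $\mathbb E_0$ refer to a phase in which all probabilities are $1/2$. On the first $4n$ calls, the relative entropy of this law with respect to alternative $a$ is at most $4\varepsilon^2\mathbb E_0N_a$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_a\mathbb E_aN_a\le\frac{4n}K+4n\sqrt{\frac{8\varepsilon^2n}K}\le0.43\,n.$$
The average gain is thus at most $\varepsilon n/2$. Summing over the phases, the average regret is at least $M\varepsilon n/2\ge\sqrt{KMT}/200$. ∎

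### C.2 Lower Bound for Deterministic Cascades

*Proof of Theorem 3.* Put $c=2^{-k-1}$, $\sigma=2^{-2k-2}$ and $\varepsilon=(\sigma/2)(K/T)^{1/3}$.

**Environments.** Under $P_0$, toss a fair coin for each prompt. On tails $q=0$, and on heads $q$ is uniform on $\{0,1\}^K$. For a $k$-set $A$, the law $P_A$ multiplies the density on heads by $1-\varepsilon\prod_{a\in A}(1-2q_a)$. This leaves unchanged the joint law of any set of coordinates that does not contain $A$.

Under $P_0$, a set of $j$ distinct models all fail with probability $(1+2^{-j})/2$. The expected loss $v_j$ of their cascade therefore satisfies
$$v_{j+1}-v_j=2^{-k-2}-2^{-j-2}(1-2^{-k}).$$
This is nonpositive for $j<k$ and at least $\sigma$ for $j\ge k$. In particular, $v_k\le v_0=1$. Under $P_A$, the cascade $A$ has loss $v_k-\varepsilon2^{-k-1}$.

**Regret under $P_0$.** Condition on the learner's internal randomness and on the earlier steps. Its *branch* at step $t$ is the list of calls it would make if all of them failed. Let $Q_t$ be the set of models it actually calls.

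A repeated call in the branch is useless and costs at least $c/2\ge\sigma$ in expectation. A late call costs $c\ge\sigma$. The expected loss is therefore at least
$$v_k+\sigma\big((\text{branch length}-k)_++\mathbb E_0[\text{late calls}]\big).$$
Hence the regret under $P_0$ is at least $\sigma X$, where $X=\sum_t\mathbb E_0(|Q_t|-k)_+$. If $X\ge K^{1/3}T^{2/3}$, we are done. Assume otherwise.

**Regret under $P_A$.** There are three cases for the set of models in the branch.

- If it does not contain $A$, the expected loss is at least $v_k$.
- If it strictly contains $A$, the expected loss is at least $(1-\varepsilon)(v_k+\sigma)\ge v_k$, because $P_A\ge(1-\varepsilon)P_0$ for a single prompt.
- If it equals $A$, the expected loss is at least that of the cascade $A$.

Let $T_A$ count the steps in the third case. The regret under $P_A$ is at least $\varepsilon2^{-k-1}(T-\mathbb E_AT_A)$.

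**Information.** Add the coins to the transcript, which can only increase relative entropy. Each call has the same conditional law under $P_0$ and $P_A$, except for the call that completes $A$ on heads. That call contributes $-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$. So the two transcript laws have relative entropy at most $\varepsilon^2\sum_tP_0(A\subseteq Q_t)$.

If $|Q|\le k$, the fraction of $k$-sets contained in $Q$ is at most $1/N$. Otherwise it is at most $|Q|/K\le(k+1)(|Q|-k)/K$. Averaged over $A$, the relative entropy is therefore at most
$$\varepsilon^2\Big(\frac TN+\frac{(k+1)X}K\Big)\le\frac{\sigma^2(k+2)}4\le\frac18.$$

By Pinsker's inequality, the average of $\mathbb E_AT_A$ is at most $T/N+T/4\le3T/4$. For some $A$, the regret is at least $\varepsilon2^{-k-3}T=2^{-3k-6}K^{1/3}T^{2/3}$. ∎
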